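# A SHORT PROOF THAT APPROXIMATELY CONVEX AND REGULAR FUNCTIONS ON ASPLUND SPACES ARE GENERICALLY DIFFERENTIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real-valued function on an open subset of an Asplund space. Suppose that $f$ is either lower semicontinuous and approximately convex at the points of a dense set, or locally Lipschitzian and Clarke regular. Ngai and Penot showed that $f$ is then strictly Fréchet differentiable on a dense $\mathcal G_\delta$-set. We obtain both cases from one dyadic construction of balls, using only the separability of the duals of separable subspaces. The proof needs no game, renorming, variational principle, weak\* slice or separable reduction theorem.

*Mathematics Subject Classification*: 46G05, 49J52, 46B22.

*Key words and phrases*: Approximate convexity, Asplund space, Clarke regularity, Dyadic tree, Strict differentiability.

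## 1. Introduction

By a theorem of Preiss [12], a locally Lipschitzian function on an Asplund space has a dense set of points of Fréchet differentiability. This set may be of first category, so a generic statement requires some assumption on the function. Ngai and Penot [10, Thm 13, Cor. 17, Cor. 18] proved such a statement for densely approximately convex functions and for regular functions. In particular they answered a question of Rolewicz [14]. The aim of this note is to give an elementary proof of their result.

The proof in [10] first treats spaces with a Fréchet smooth norm. It uses a Banach–Mazur game in which the norm is modified at each move, in the manner of [13], followed by Ekeland's principle. A renorming theorem and the separable reduction of [16] then lead to general Asplund spaces. Regular functions are reached through a further result of Daniilidis and Georgiev [4].

Other approaches are known. For functions which are approximately convex everywhere, [10] contains a shorter argument based on the characterization of Asplund spaces by weak\* slices. One can also invoke Zajíček's theorem [16] that, for a lower semicontinuous function on an Asplund space, Fréchet subdifferentiability implies Fréchet differentiability outside a set of first category. Zajíček studied approximately convex functions in [17], and in [18] he recovered the generic differentiability of both classes from a theorem on functions which are essentially smooth on many lines. For regular functions one can use the minimality of the Clarke subdifferential (see [1]) together with the generic continuity results of [2]; see also [5]. Some of these deductions are brief, but each rests on a substantial theorem. Even for convex functions, the usual passage from separable duals to generic differentiability consists of a separable case and a separable reduction ([11, Chap. 2], [7, Section 2]).

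The argument below uses none of these results, not even the convex case. Its tools are the theorems of Baire and Hahn–Banach and the first properties of the Clarke derivative. We show that any Lipschitzian function satisfies a certain inequality on some ball, since otherwise a dyadic tree of balls would produce a separable subspace with nonseparable dual. Combined with a mean value inequality, which is easy to check for both classes, this gives strict differentiability.

The idea of detecting a nonseparable dual by a dyadic tree is classical. We take it from Stegall [15] and from van Dulst and Namioka [6], where the tree lies in the dual space. The saving here comes from building the tree in the domain of the function, where completeness replaces weak\* compactness. The Gâteaux variant stated separately in [10, Thm 14] is not considered.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $U$ is a nonempty open subset of $X$. A *ball* is an open ball $B(x,r)$ with $r>0$.

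As in [10], $X$ is called an *Asplund space* if each of its closed separable subspaces has a separable dual. It is classical that this is equivalent to the generic Fréchet differentiability of all continuous convex functions on $X$, and that it holds when $X$ has an equivalent Fréchet smooth norm (see [11]). These two facts serve only to compare our statements with those in the literature.

**Definition 1.** ([9], [10]). Let $\varepsilon>0$. A function $f:U\to\mathbb R$ is *$\varepsilon$-convex* on a ball $B\subset U$ if
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\|\qquad\forall x,y\in B,\ t\in[0,1].\tag{1}$$
It is *approximately convex at* $a\in U$ if, for each $\varepsilon>0$, it is $\varepsilon$-convex on some ball centered at $a$.

The function $f$ is *strictly Fréchet differentiable* at $x$ if there is $x^*\in X^*$ such that, for each $\varepsilon>0$, the inequality
$$|f(v)-f(u)-\langle x^*,v-u\rangle|\le\varepsilon\|v-u\|$$
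holds for all $u,v$ in some neighborhood of $x$.

When $f$ is Lipschitzian with rate $L$ on a ball $V$, its *Clarke derivative* and *Clarke subdifferential* at $x\in V$ are
$$f^C(x,h):=\limsup_{(t,y)\to(0_+,x)}\frac{f(y+th)-f(y)}{t},\qquad \partial^Cf(x):=\{x^*\in X^*:\ x^*\le f^C(x,\cdot)\}.$$
It follows directly from the definition that $f^C(\cdot,h)$ is upper semicontinuous and that $f^C(x,\cdot)$ is sublinear and majorized by $L\|\cdot\|$. Hence $\partial^Cf(x)$ is nonempty, by the Hahn–Banach theorem ([3, Prop. 2.1.1, 2.1.2]). Nothing else about these objects will be used.

The next lemma is essentially contained in [9]. We include its proof, which is the usual one for convex functions.

**Lemma 2.** *Let $f:U\to\mathbb R$ be lower semicontinuous and $\varepsilon$-convex on a ball $B\subset U$. Then $B$ contains a ball $V$ on which $f$ is Lipschitzian and*
$$f^C(u,v-u)\le f(v)-f(u)+\varepsilon\|v-u\|\qquad\forall u,v\in V.\tag{2}$$

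*Proof.* By (1), whenever $y,\,y+h\in B$ and $t\in(0,1]$,
$$\frac{f(y+th)-f(y)}{t}\le f(y+h)-f(y)+\varepsilon\|h\|.\tag{3}$$
The sets $\{x\in B: f(x)\le n\}$, $n\in\mathbb N$, are closed in $B$ and cover $B$. By Baire's theorem one of them has an interior point $c$. Since $f$ is also bounded below near $c$, there are $m,r>0$ such that $|f|\le m$ on $B(c,3r)\subset B$. Set $V:=B(c,r)$.

For distinct $u,v\in V$, apply (3) with $y:=u$, $t:=\|v-u\|/(2r)$ and $h:=(v-u)/t$. Since $\|h\|=2r$, we get
$$f(v)-f(u)\le(m/r+\varepsilon)\|v-u\|,$$
so $f$ is Lipschitzian on $V$. Now (2) follows by taking $h:=v-u$ in (3) and letting $(t,y)\to(0_+,u)$. ■

## 3. Strict Differentiability of Approximately Convex Functions

The Asplund property enters only through the following lemma, in which neither convexity nor regularity is assumed. Its conclusion could also be drawn from the selection theorem of Jayne and Rogers [8]. What matters here is that it has a short direct proof.

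**Lemma 3.** *Let $X$ be an Asplund space, let $f$ be Lipschitzian on a ball $V$ and let $\varepsilon>0$. Then $V$ contains a ball $W$ such that*
$$f^C(u,h)+f^C(v,-h)\ge-\varepsilon\|h\|\qquad\forall u,v\in W,\ h\in X.\tag{4}$$

*Proof.* Suppose not. Then every ball in $V$ contains points $u,v$ at which (4) fails for some $h$, which we may take of norm one. By upper semicontinuity, it still fails, with the same $h$, at all pairs close to $(u,v)$.

Starting from $W_\emptyset:=V$, we can therefore choose inductively balls $W_s$ and unit vectors $h_s$, indexed by the finite words $s$ in the letters $0,1$, as follows. The balls $W_{s0}$ and $W_{s1}$ have their closures in $W_s$, their radii are at most half that of $W_s$, and
$$f^C(u,h_s)+f^C(v,-h_s)<-\varepsilon\qquad\forall u\in W_{s0},\ v\in W_{s1}.$$
Let $Y$ be the closed linear span of the countably many vectors $h_s$.

Let $\sigma\in\{0,1\}^{\mathbb N}$. Since $X$ is complete, the balls $W_s$ for which $s$ is an initial segment of $\sigma$ have a common point $x_\sigma$. Pick $x_\sigma^*\in\partial^Cf(x_\sigma)$. If $\sigma\ne\tau$, then, after exchanging them if necessary, there is a word $s$ such that $\sigma$ begins with $s0$ and $\tau$ begins with $s1$. Hence
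$$\langle x_\sigma^*-x_\tau^*,h_s\rangle\le f^C(x_\sigma,h_s)+f^C(x_\tau,-h_s)<-\varepsilon.$$
Thus the restrictions of the $x^*_\sigma$ to $Y$ form an uncountable family with mutual distances greater than $\varepsilon$. This contradicts the separability of $Y^*$. ■

Both of our theorems are instances of the next statement.

**Proposition 4.** *Let $X$ be an Asplund space and let $f:U\to\mathbb R$. Suppose that, for each $\varepsilon>0$, every nonempty open subset of $U$ contains a ball $V$ on which $f$ is Lipschitzian and satisfies the mean value inequality*
$$\forall u,v\in V\quad\exists w\in[u,v]:\qquad f^C(w,v-u)\le f(v)-f(u)+\varepsilon\|v-u\|.\tag{5}$$
*Then $f$ is strictly Fréchet differentiable at every point of a dense $\mathcal G_\delta$-subset of $U$.*

*Proof.* Let $G_\varepsilon$ be the union of the balls $W\subset U$ on which $f$ is Lipschitzian and satisfies both (4) and (5). Since (5) passes to smaller balls, Lemma 3 shows that the open set $G_\varepsilon$ is dense in $U$. By Baire's theorem, $G:=\bigcap_{n\ge1}G_{1/n}$ is a dense $\mathcal G_\delta$-subset of $U$.

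Fix $x\in G$ and $x^*\in\partial^Cf(x)$. Given $n\geq 1$, set $\varepsilon:=1/n$ and let $W$ be one of the balls forming $G_\varepsilon$ which contains $x$. Let $u,v,z\in W$. Applying (5) to the pair $(v,u)$, and then (4), we find $w\in W$ such that
$$f(v)-f(u)\le-f^C(w,u-v)+\varepsilon\|v-u\|\le f^C(z,v-u)+2\varepsilon\|v-u\|.$$
Put $v:=u+th$, divide by $t$ and let $(t,u)\to(0_+,x)$. This gives
$$\langle x^*,h\rangle\le f^C(x,h)\le f^C(z,h)+2\varepsilon\|h\|\qquad\forall z\in W,\ h\in X.\tag{6}$$
Now, for any $u,v\in W$, use (6) with $h:=v-u$, taking for $z$ the point which (5) associates with $(u,v)$:
$$\langle x^*,v-u\rangle\le f(v)-f(u)+3\varepsilon\|v-u\|.$$
Exchanging $u$ and $v$, we conclude that
$$|f(v)-f(u)-\langle x^*,v-u\rangle|\le\frac3n\|v-u\|\qquad\forall u,v\in W.$$
As $x^*$ does not depend on $n$, the function $f$ is strictly Fréchet differentiable at $x$. ■

**Theorem 5.** *Let $U$ be an open subset of an Asplund space. If $f:U\to\mathbb R$ is lower semicontinuous and the points at which it is approximately convex are dense in $U$, then $f$ is strictly Fréchet differentiable at every point of a dense $\mathcal G_\delta$-subset of $U$.*

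*Proof.* Let $\varepsilon>0$. Every nonempty open subset of $U$ contains a ball on which $f$ is $\varepsilon$-convex. By Lemma 2, it contains a ball on which $f$ is Lipschitzian and (5) holds with $w:=u$. So Proposition 4 applies. ■

Theorem 5 contains Proposition 9, Theorem 10, Theorem 13 and Corollary 17 of [10]. It requires neither the smooth norm assumed in Theorem 13 nor the continuity assumed in Corollary 17.

## 4. The Case of Regular Functions

A locally Lipschitzian function $f:U\to\mathbb R$ is *regular* ([3, Def. 2.3.4]) if, for all $x\in U$ and $h\in X$, the one-sided derivative
$$f'(x,h):=\lim_{t\to0_+}\frac{f(x+th)-f(x)}{t}$$
exists and equals $f^C(x,h)$. For such a function, the argument of Rolle's theorem yields (5) with $\varepsilon=0$. We thus obtain [10, Cor. 18] without passing through approximate convexity.

**Theorem 6.** *A locally Lipschitzian regular function $f$ on an open subset $U$ of an Asplund space is strictly Fréchet differentiable at every point of a dense $\mathcal G_\delta$-subset of $U$.*

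*Proof.* Let $V\subset U$ be any ball on which $f$ is Lipschitzian, and let $u,v\in V$. The continuous function
$$\varphi(t):=f(u+t(v-u))-t\,(f(v)-f(u)),\qquad t\in[0,1],$$
satisfies $\varphi(0)=\varphi(1)$. It therefore attains its maximum at some $t_0\in[0,1)$, where its right derivative is nonpositive. For $w:=u+t_0(v-u)$, this means that
$$f^C(w,v-u)=f'(w,v-u)\le f(v)-f(u).$$
Hence (5) holds on $V$ for every $\varepsilon>0$, and Proposition 4 applies. ■
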